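# Fully Dynamic Spectral Sparsification in Almost-Linear Space for Graph-Based Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral sparsifiers make graph-based semi-supervised learning (SSL) possible when the nodes of a graph fit in memory and its edges do not. Once edges can be deleted, known methods give up either space or time. Dynamic sparsifiers store the whole graph, while linear sketches must be decoded from scratch whenever the sparsifier is needed. We show that neither sacrifice is necessary. For every fixed $\delta>0$, a $(1\pm\varepsilon)$ spectral sparsifier of an $n$-node graph can be kept explicitly up to date under insertions and deletions, in $O(n^{1+\delta}/\varepsilon^2)$ space and $O(n^\delta/\varepsilon^2)$ amortized time per update. The main ingredient is a fully dynamic sparse approximation of the inverse Laplacian. As an application, we maintain a near-optimal harmonic function solution and recompute it only when it can be improved.

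## 1 Introduction

When labels are scarce, a graph over the data can carry them to the unlabeled points. The *harmonic function solution* (HFS) [28] does this by solving a least-squares problem regularized by the graph Laplacian. On large graphs the obstacle is memory, since the number of edges $m$ may far exceed the number of nodes $n$. Calandriello, Lazaric, Valko and Koutis [8] addressed it by computing HFS on a spectral sparsifier [26] built as the edges arrive [21]. This takes near-linear space in $n$ and polylogarithmic amortized time per edge, but it handles only insertions. They left open whether sparsification can be made computationally efficient when edges are also removed.

Two lines of work answer parts of this question. The first uses *linear sketches*, which tolerate deletions in $\tilde O(n)$ space [19]. Their decoding time has been reduced to $\tilde O(n)$ [20], which suffices if a solution is wanted only once every $n$ updates. Between two decodings, however, no valid sparsifier is available. The second line uses *dynamic data structures*, which keep a sparsifier current in polylogarithmic time [1], recently even against adaptive adversaries [29]. They rely on access to the full graph to replace deleted edges. Small space and fast updates have been achieved together for connectivity [15] and for insertion-only sparsification [16]. To our knowledge, no fully dynamic spectral sparsifier combined almost-linear space with $o(n)$ update time.

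| Method | Deletions | Space | Time per update to keep a sparsifier |
|---|---|---|---|
| Incremental [8, 16, 21] | no | $\tilde O(n)$ | $\tilde O(1)$ |
| Sketching [19, 20] | yes | $\tilde O(n)$ | $\tilde O(n)$ |
| Dynamic [1] | yes | $\tilde O(m)$ | $\tilde O(1)$ |
| **This paper** | yes | $O(n^{1+\delta})$ | $O(n^\delta)$ |

*Table 1: Complexities for constant accuracy.*

**Our contribution.** We prove the last row of Table 1 for every fixed $\delta>0$ (Theorem 2). The space bound matches the $\Omega(n/\varepsilon^2)$ lower bound [3] up to the factor $n^\delta$.

The difficulty is that a deletion can make an edge important that we have not stored, and that edge need not cross any small cut. We find such edges with a *frame*: a sparse family of smooth functions such that every edge of large effective resistance is steep for one of them. Our main technical result maintains a frame under arbitrary updates (Theorem 1). In particular, it maintains $n^{o(1)}$-approximations of all effective resistances in $O(n^\delta)$ time per update. Earlier structures for resistances are $(1+\varepsilon)$-accurate, but they have a fixed polynomial update time [10, 13] or allow only insertions [30].

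We borrow several ideas. The chain of regularized Laplacians comes from [19, 24], and the recovery of edges as heavy hitters from [19]. The frame is a multilevel preconditioner in the spirit of [6]. Its construction uses the doubling of edges on sparse cuts [5], Cheeger's inequality with edge lengths [4], and overlapping clusters refined by ball growing [11]. The passage from deletions to general updates follows the scheme of [14] for distances.

## 2 Graph-Based Semi-Supervised Learning on a Changing Graph

**Notation.** A weighted multigraph $K$ has Laplacian $L_K$ and energy $Q_K(f)=f^\top L_Kf=\sum_{e=uv}w_e(f(u)-f(v))^2$. For a pair $e=uv$, let $b_e=\mathbf 1_u-\mathbf 1_v$. If $K$ is connected and $d\perp\mathbf 1$, then
$$d^\top L_K^+d=\sup_f\ \langle d,f\rangle^2/Q_K(f).\tag{1}$$
For a function $\nu$ on nodes, $\nu(S)=\sum_{x\in S}\nu(x)$. The notation $\tilde O$ hides powers of $\log n$, and w.h.p. means with probability $1-n^{-c}$ for any chosen constant $c$. Hidden constants, exponents of logarithms and $o(1)$ terms may depend on $c$ and $\delta$. Space is measured in words of $O(\log n)$ bits.

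**The stream.** A simple graph $G$ on $n$ nodes starts empty and undergoes polynomially many edge insertions and deletions. The stream does not depend on the algorithm's random choices. We treat unweighted graphs. Polynomially bounded integer weights reduce to this case with one graph per binary digit, provided a deletion states the weight.

**HFS.** Given labels $y$ on a set $\mathcal S$ of $l$ nodes and a parameter $\gamma>0$, HFS minimizes
$$\mathcal J_G(f)=\tfrac1l\sum_{x\in\mathcal S}(f(x)-y(x))^2+\gamma\,Q_G(f).\tag{2}$$

## 3 Fully Dynamic Sparsification for Graph-Based SSL

**Sparsifiers and frames.** We maintain one approximation of the Laplacian and one of its inverse.

**Definition 1.** A reweighted subgraph $H$ of $G$ is a $(1\pm\varepsilon)$ *sparsifier* if $(1-\varepsilon)L_G\preceq L_H\preceq(1+\varepsilon)L_G$.

**Definition 2.** A *$\Gamma$-frame* of a connected graph $K$ is a family of functions $z_a$ on its nodes, with weights $\omega_a>0$, such that each node lies in at most $\Gamma$ supports and
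$$\Gamma^{-1}d^\top L_K^+d\le\sum_a\frac{\langle z_a,d\rangle^2}{\omega_a}\le\Gamma\, d^\top L_K^+d\qquad\text{for all }d\perp\mathbf 1.$$
We write $h_a(e)=\langle z_a,b_e\rangle/\sqrt{\omega_a}$.

**From frames to sparsifiers.** Let $\lambda_i=2n/2^i$, and let $I$ be the first index with $\lambda_I\le n^{-2}$. The algorithm in Fig. 1 has stages $i=1,\dots,I$. Stage $i$ maintains a graph $H^{(i)}$, and $H^{(0)}$ is empty. It uses a $\Gamma$-frame, supplied by Theorem 1, of the graph $K^{(i)}$ obtained from $H^{(i-1)}$ by joining every node to a ground node with weight $\lambda_{i-1}$.

Put $\varepsilon_i=1/2$ for $i<I$ and $\varepsilon_I=\varepsilon/2$. Let $\kappa_i=C\varepsilon_i^{-2}\log n$ for a large constant $C$. Each stage has its own randomness. It assigns to the node pairs $\Theta(\log n)$-wise independent values $U_e$ with $\Pr(U_e\le2^{-j})=2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$. For each such $j$ and each node $v$, it stores
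$$Y_v^j=\sum_{e\in G:\ U_e\le2^{-j}}b_e(v)\,\Pi\mathbf 1_e,$$
where $\Pi$ is the heavy-hitter sketch (T3) below. The ground node has $Y^j_v=0$. By linearity, $Y_a^j=\sum_vz_a(v)Y_v^j$ is the sketch of the differences of $z_a$ across the sampled edges.

> **Figure 1: DYNAMIC-SPARSIFY.** After each update, for $i=1,\dots,I$:
>
> 1. Update the sketches of both endpoints. If the edge was deleted, remove it from $H^{(i)}$.
> 2. Pass these sketch updates and the changes of $H^{(i-1)}$ to the frame.
> 3. For each index $a$ that the frame lists as *touched* and each $j$, decode $Y_a^j/\sqrt{\omega_a}$ into a vector $\hat x$. With $\theta_j^2=2^{-j}/(6\Gamma^2\kappa_i)$, *report at level $j$* every pair $e$ with $|\hat x(e)|\ge\theta_j/2$ and $|h_a(e)|\ge\theta_j$.
> 4. Put each edge reported at level $j$ in $H^{(i)}$ with weight $2^j$, unless it is already there with a smaller weight.
>
> The output is $H^{(I)}$. A new *phase* begins every $n$ updates. Keep only the node sketches and their hash functions, and rebuild the stages in order with all indices touched.

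**Cells.** We first build frames for a connected graph $K=(V,E)$ whose weights only decrease. Scale the weights so that they always stay at least $1$. Let $W_0$ be twice the initial total weight and $W_k=2^{-k}W_0$. Let $T\ge2$ be least with $W_T\le1/|V|$. Let $\Lambda$ be a sufficiently large multiple of $\log n$, let $\Delta=6\Lambda^5$, and let $\eta=1/\mathrm{polylog}\,n$ be chosen later.

Each level $k=0,\dots,T$ has edge lengths $\ell_k(e)\le1$ and a family of overlapping *cells* $C\subseteq V$. Each cell has a cutoff $\psi_C:V\to[0,1]$ that vanishes outside $C$. An edge is *short* if its length is less than $1$.

- Level $0$ has the singleton cells, their indicators as cutoffs, and $\ell_0\equiv1$.
- Every other level begins with the single cell $V$, with $\psi_V\equiv1$ and $\ell_k\equiv2^{-T}$.
- Levels $0$ and $T$ never change. The cell of level $T$ is the *root* $o$.

A *link* $a=(B,C)$ is a pair of cells at levels $k$ and $k+1$ whose intersection $I_a=B\cap C$ is nonempty. We keep three nondecreasing quantities.

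- The *volume* $v_k(x)$ starts at $\sum_{e\ni x}w_e\ell_k(e)^2$. It grows by $3w_e\ell^2$ when an incident edge is doubled from length $\ell$. Hence it always dominates that sum.
- The *density* $\rho_a$ is the least power of two that is at least every value taken so far by the average of $v_k+v_{k+1}$ over $I_a$.
- The *mass* $\nu_k(x)$ is the largest value taken so far by $v_k(x)$, or by $\rho_a$ for a link with an end at level $k$ while $x\in I_a$.

Each cell at a level $0<k<T$ maintains a tree cut sparsifier (T1) of its induced subgraph, with capacities $w_e\ell_k(e)$. A tree edge divides the cell into two sets $S$ and $C\setminus S$. It is *sparse* if its capacity is less than $\eta\min\{\nu_k(S),\nu_k(C\setminus S)\}$. Each member of a cell has a *depth* in that cell. To *start* a cell is to set its depths to zero and build its tree anew.

Finally, let $\pi(x)=2^{s(x)}$, where $s(x)$ counts the current cells that contain $x$ at the level in question. The procedure in Fig. 2 runs initially and after every weight decrease.

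> **Figure 2: REFINE.** While some cell $C$, at level $k$, has a sparse tree edge:
>
> 1. Let $S$ be the side with fewer members. Let $\sigma$ be the least length of an edge between $S$ and $C\setminus S$, or $1$ if there is none.
> 2. *(Stretch.)* Draw an integer $g\ge0$ with $\Pr(g\ge i)=2^{-i}$. Double every short edge between $S$ and $C\setminus S$ of length at most $2^g\sigma$. Add $\sigma$ to the depth of each $x\in S$.
> 3. *(Split.)* While some $x_0\in C$ has depth at least $\Delta$:
>    - Let $r$ be the distance from $x_0$ along short edges inside $C$.
>    - Let $b\ge0$ be the least even integer with $\pi(\{r<b+2\})\le(1+\frac1{2\Lambda^2})\,\pi(\{r\le b\})$.
>    - Create and start the cell $C'=\{r<b+2\}$, with $\psi_{C'}=\min\{\psi_C,(b+2-r)_+\}$.
>    - Shrink $C$ to $\{r>b\}$, and replace $\psi_C$ by $\min\{\psi_C,(r-b)_+\}$.
>    - Start $C$ again if it has less than $3/4$ of the members it had at its last start.

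A cell keeps its name when it shrinks or is restarted. Thus each set $I_a$ only shrinks.

## 4 Theoretical Analysis

We use four known tools.

**(T1) Tree cut sparsifiers** ([7], extending [17]). Consider a connected $m$-edge graph with polynomially bounded capacity ratio, undergoing $\tilde O(m)$ edge insertions and deletions. A deterministic algorithm explicitly maintains a capacitated tree containing its nodes, in total time $m^{1+o(1)}$. For each bipartition of the graph's nodes, the minimum tree cut separating the two parts is between $1$ and $m^{o(1)}$ times the graph cut.

**(T2) Dynamic forests.** A minimum spanning forest can be maintained deterministically in polylogarithmic amortized time [18]. Top trees maintain weighted medians and mergeable constant-size summaries of a dynamic tree in logarithmic time [2].

**(T3) Heavy hitters** [9, 23]. For each $s$ there is a random integer linear sketch with $\tilde O(s)$ rows, seed length, update time and decoding time. For any fixed $x$, it returns w.h.p. an $O(s)$-sparse $\hat x$ with $\|\hat x-x\|_\infty\le\|x_{-s}\|_2/\sqrt s$. Here $x_{-s}$ is $x$ without its $s$ largest entries in absolute value.

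**(T4) Concentration.** A sum of $\Theta(\log n)$-wise independent $[0,1]$ variables with mean $\mu$ is $O(\mu+\log n)$ w.h.p. [25]. If $X$ is a sum of independent, centered, symmetric $n\times n$ matrices of norm at most $R$, and $\|\mathbb EX^2\|\le R$, then the matrix Bernstein inequality [27] gives $(\mathbb E\operatorname{tr}X^q)^{1/q}=O(\sqrt{qR}+qR)$ for even $q\ge\log n$.

Order the cells of each level by creation time, and define
$$\varphi_C=\max_{C'\le C}\psi_{C'}-\max_{C'<C}\psi_{C'},\qquad z_a=\varphi_B\varphi_C,\qquad\omega_a=\rho_a2^{\lceil\log_2|I_a|\rceil},$$
where an empty maximum is $0$. Let $N$ be the graph whose nodes are the cells and whose edges are the links, with weights $\omega_a$. We identify $x\in V$ with its level-$0$ cell, and write $\nabla_aF=F(B)-F(C)$.

**Lemma 1.** *Let $K$ be connected, with $m\le n^c$ edges and weights in $[n^{-c},n^c]$. Suppose each weight is lowered at most once. W.h.p., REFINE maintains $N$ and all $z_a$ explicitly in total time $mn^{\delta+o(1)}$, and the following hold after every update.*

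1. *For every $F$ and $x$, $\sum_az_a(x)\nabla_aF=F(x)-F(o)$. The links with $x\in I_a$ form a connected graph containing $x$ and $o$, and $z_a$ is supported in $I_a$.*
2. *For every $\xi$, $Q_K(\sum_a\xi_az_a)\le\tilde O(1)\sum_a\omega_a\xi_a^2$.*
3. *Every $f$ on $V$ extends to an $F$ on $N$ with $Q_N(F)\le n^{o(1)}Q_K(f)$.*
4. *Over the whole run, each $x$ belongs to $\tilde O(1)$ sets $I_a$, and its values $z_a(x)$ change $\tilde O(1)$ times. Each $\omega_a$ changes $O(\log n)$ times and stays in $[n^{-O(1)},n^{O(1)}]$.*

The first three properties make $(z_a,\omega_a)$ a frame. The fourth bounds the changes seen by each individual node, which is what will allow insertions.

*Proof.* **Step 1 (lengths record the stretches).** A stretch whose cut contains a short edge of length $\ell$ doubles it with conditional probability $\sigma/\ell\le1$. The edge therefore survives stretches of total size $t\ell$ with probability at most $e^{-t}$. Take a union bound over edges, levels and lengths, and sum the geometric series of lengths. W.h.p., at all times,
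$$\sum_{\text{level-}k\text{ stretches cutting }e}\sigma\ \le\ \Lambda\,\ell_k(e)\qquad\text{for every short edge }e.\tag{3}$$
We work on this event.

**Step 2 (overlap).** Fix a level. We show by induction on the splits that $\pi(V)\le4|V|$ and that every split has $|C'|\le\frac{17}{18}|C|$.

Consider a split. For $x,x'\in C$, let $D(x,x')$ be the total $\sigma$ of the stretches of $C$, since its last start, that separated $x$ from $x'$. This is a pseudometric. Depths never exceed $\Delta+1$, so $D\le3\Delta$.

Each stretched set had at most half the starting size of $C$, hence at most $2/3$ of its current size. Since $x_0$ has depth at least $\Delta$, the average of $D(x_0,\cdot)$ over $C$ is at least $\Delta/3$. So at least $1/18$ of the members have $D(x_0,\cdot)\ge\Delta/6=\Lambda^5$. By (3), these members have $r\ge\Lambda^4$.

Each rejected value of $b$ multiplies the $\pi$-weight of the ball by more than $1+1/(2\Lambda^2)$. As $\pi(V)\le4|V|$, we get $b+2\le\Lambda^4$. Thus $|C'|\le\frac{17}{18}|C|$.

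The split doubles $\pi$ exactly on $\{b<r<b+2\}$, so it increases $\pi(V)$ by at most $\pi(C')/(2\Lambda^2)$. In particular, $s(x)\le\log_2(8|V|)$ afterwards.

Every member of $C$ stays in at least one of the two resulting cells. Hence every cell that ever contained $x$ lies on the ancestry of one of its $s(x)$ current cells. Along an ancestry, the size falls by a factor $17/18$ or better between consecutive starts. Therefore
$$\text{each node is in at most }\Lambda\text{ current cells and takes part in at most }\Lambda^2\text{ starts per level.}\tag{4}$$
Summing the increases over all splits, and using that $\pi$ is nondecreasing, gives $\pi(V)\le2|V|+\pi(V)/2$. This closes the induction.

**Step 3 (volumes decay geometrically).** We claim that w.h.p. $v_k(V)\le W_k$ for all $k$ at all times.

We first bound the masses. For a link $a$, let $V_a$ be the current total volume, at its two levels, of its initial set $I_a$. At every past time, $\rho_a\le2V_a/|I_a|$. Order the nodes by when they leave $I_a$. The resulting harmonic sum shows that $a$ contributes $O(V_a\log n)$ to the total mass of each of its levels. By (4), each node ever belongs to $\tilde O(1)$ links. As long as the claim holds, we therefore have
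$$\nu_k(V)\le\tilde O(1)\sum_{|k'-k|\le1}v_{k'}(V)\le P\,W_k,\tag{5}$$
where $P=\tilde O(1)$ does not depend on $\eta$.

Let $\operatorname{cap}(S)$ be the total capacity between $S$ and $C\setminus S$. At a stretch, (T1) gives $\operatorname{cap}(S)\le\eta\nu_k(S)$. The increase $Z$ of $v_k(V)$ then satisfies
$$\mathbb E[Z\mid\text{past}]\le6\sigma\operatorname{cap}(S)\le6\eta\,\sigma\nu_k(S),\qquad Z\le6\eta\,\nu_k(V).$$
By (4), a node gains total depth at most $\Lambda^2(\Delta+1)$. So, until (3) or the claim first fails, these conditional expectations sum to at most $6\eta\Lambda^2(\Delta+1)PW_k$.

Choose $\eta=1/\mathrm{polylog}\,n$ so that this sum is at most $W_k/10$ and $Z\le W_k/\Lambda$. Then
$$\exp\Big(\tfrac{\Lambda}{W_k}\sum\big(Z-(e-1)\,\mathbb E[Z\mid\text{past}]\big)\Big)$$
is a supermartingale. Hence $\sum Z\le3W_k/4$ except with probability $e^{-\Lambda/2}$. For $k\ge1$ the initial volume is $4^{-T}W_0\le W_k/4$, which proves the claim.

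**Step 4 (running time).** Each stretch either doubles an edge or has $\sigma=1$ and raises some depth by $1$. An edge is doubled at most $T=O(\log n)$ times per level. So there are $\tilde O(m)$ stretches.

When a cell starts, we add to its input for (T1) a dummy path through its members and $n^\delta$ extra nodes. This keeps the input connected, and makes its capacity ratio polynomial in its size. The dummy capacities are inverse polynomial, with total at most $\eta4^{-T}/n$. Extra nodes and former members have zero mass and no real edges. Each real edge is updated $O(\log n)$ times. By (4), all trees together cost $mn^{\delta+o(1)}$.

To find a sparse tree edge, root the tree at a weighted median and minimize the capacity minus $\eta$ times the mass below the edge. A top tree does this. Each cluster stores its total mass, the minimum over its off-path edges, and, for each orientation, the minimum over its path edges counting only mass inside the cluster. Top trees also support counting members, adding to the depths on one side, and finding the largest depth.

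To list the edges of a cut, maintain a minimum spanning forest of the tree together with the cell's short edges. Tree edges have cost $0$, and short edges cost their length. Deleting the sparse tree edge, and then each successive replacement edge, lists the short cut edges in order of length. We list at most one more edge than we double, and then restore the deleted edges.

A split is found by Dijkstra's algorithm, which scans only edges incident to $C'$. It changes cutoffs and memberships only on $C'$. Each $\rho_a$ increases $O(\log n)$ times, at a cost of $\tilde O(|I_a|)$ each time. By (4), all of this work is $\tilde O(m)$. The same observations prove property 4.

**Step 5 (Poincaré inequality in each cell).** Suppose $C$ has no sparse tree edge, and root its tree at a weighted median. In any tree cut separating $S\subseteq C$ from the remaining nodes, the subtrees below the cut edges cover $S$ or $C\setminus S$. So the tree cut has capacity at least $\eta\min\{\nu_k(S),\nu_k(C\setminus S)\}$. Every member has mass at least $4^{-T}$, so the dummy edges are negligible. By (T1),
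$$\operatorname{cap}(S)\ge\alpha\min\{\nu_k(S),\nu_k(C\setminus S)\}\quad\text{for all }S\subseteq C,\qquad\alpha=n^{-o(1)}.$$

Let $F(C)$ be a $\nu_k$-median of $f$ on $C$, and let $u$ be the positive or negative part of $f-F(C)$. Integrate the cut inequality over the level sets of $u^2$, and apply Cauchy–Schwarz:
$$\alpha\sum_C\nu_ku^2\le\sum_{e=xx'\subseteq C}w_e\ell_k(e)\,|u(x)^2-u(x')^2|\le Q_{K[C]}(u)^{1/2}\Big(2\sum_C\nu_ku^2\Big)^{1/2}.$$
The last step uses $\sum_{e\ni x}w_e\ell_k(e)^2\le\nu_k(x)$. Adding the two parts gives
$$\sum_{x\in C}\nu_k(x)(f(x)-F(C))^2\le2\alpha^{-2}Q_{K[C]}(f).\tag{6}$$
At level $0$ the left side vanishes. For the root, (6) holds with constant $P$, because $(f(x)-f(x'))^2\le|V|Q_K(f)$ and, by (5), $\nu_T(V)\le P/|V|$.

**Step 6 (the frame properties).** The cutoffs of level $k$ satisfy two invariants: $\max_C\psi_C\equiv1$, and each $\psi_C$ changes by at most $\ell_k(e)$ across each edge $e$.

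A split preserves the first because $\max\{b+2-r,\,r-b\}\ge1$. The second is trivial on edges of length $1$. On short edges inside $C$ it holds because $r$ is a distance. On an edge leaving $C$, the new cutoffs vanish at the outer end and are at most the old cutoff at the inner end.

It follows that the $\varphi_C$ of a level sum to $1$, satisfy $0\le\varphi_C\le\psi_C$, and change by at most $2\ell_k(e)$ across $e$. The sum in property 1 telescopes over the levels. Its connectivity claim holds because $x$ lies in a cell of every level.

The function $z_a$ changes by at most $2\ell_k(e)+2\ell_{k+1}(e)$ across $e$, and only if $e$ meets $I_a$. Hence
$$Q_K(z_a)\le8(v_k+v_{k+1})(I_a)\le8\omega_a.$$
Each edge meets $\tilde O(1)$ supports, so Cauchy–Schwarz gives property 2.

Finally, $\rho_a\le\min\{\nu_k,\nu_{k+1}\}$ on $I_a$. With $F$ as in Step 5,
$$\omega_a(\nabla_aF)^2\le4\sum_{x\in I_a}\Big[\nu_k(x)(f(x)-F(B))^2+\nu_{k+1}(x)(f(x)-F(C))^2\Big].$$
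Summing over $a$ and applying (4) and (6) gives property 3. ∎

We now allow insertions, and attach to the nodes the vectors that will hold the sketches.

**Theorem 1.** *Fix $\delta,c>0$. Let $K$ start with at most $M\le n^c$ edges and undergo at most $M$ insertions and deletions, staying connected with weights in $[n^{-c},n^c]$. Let each node carry a vector $Y_v\in\mathbb R^p$, subject to at most $M$ single-node changes in all. There is $\Gamma=n^{o(1)}$, depending only on $n,\delta,c$, such that w.h.p. a $\Gamma$-frame of $K$ can be maintained in total time and space $O(pMn^\delta)$. The algorithm*

1. *lists the nonzero values $z_a(v)$ at a given node, with their weights, in $\tilde O(1)$ time;*
2. *stores $Y_a=\sum_vz_a(v)Y_v$ for all $a$;*
3. *lists as touched every $a$ that is new, whose function or weight has changed, or whose support contains a node where $Y$ was updated.*

*The frame does not depend on the vectors $Y_v$.*

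The frame is implicit, since one update may change a function on most of the nodes. Nevertheless, its sum $Y_a$ is updated at once. Taking $d=b_e$ in Definition 2 gives the effective resistance estimates announced in the introduction.

*Proof.* **Step 1 (deletions as weight decreases).** Replace each deletion by lowering the weight to $w_{\min}/(10M^2)$, where $w_{\min}$ is a lower bound on the real weights. The leftover edges add at most $Q_K(f)$ to the energy of any $f$. This remains true if some nodes are incident only to leftover edges, once we give them a value in the range of $f$. By (1), a $\Gamma$-frame of the padded graph restricts to a $2\Gamma$-frame of the real one.

It therefore suffices to handle two operations: inserting an edge with at least one existing endpoint, and lowering a weight, at most once per edge.

**Step 2 (a smaller graph).** Divide the operations into epochs of length $\lceil M/n^\delta\rceil$. In each epoch, run Lemma 1 on the *old* graph, consisting of the nodes and edges present at its beginning. If this graph is a single node, that node is all of $N$.

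Call an old node a *port* if an edge has been inserted at it during the epoch. Let $A$ be the set of links $a$ for which $I_a$ contains a port. Let $K'$ consist of the root, the links in $A$ and the inserted edges. It is connected by property 1.

For a function $g$ on $K'$, define
$$(\Phi g)(x)=g(o)+\sum_{a\in A}z_a(x)\nabla_ag$$
on old nodes, and $(\Phi g)(x)=g(x)$ on new nodes. By property 1, $\Phi g=g$ at the ports. Set $z_a=0$ on new nodes. We claim that for $d\perp\mathbf 1$, up to a factor $n^{o(1)}$,
$$d^\top L_K^+d\ \approx\ \sum_{a\notin A}\frac{\langle z_a,d\rangle^2}{\omega_a}+(\Phi^\top d)^\top L_{K'}^+(\Phi^\top d).\tag{7}$$

To see this, consider the map $(\xi,g)\mapsto f=\sum_{a\notin A}\xi_az_a+\Phi g$, and put
$$q(\xi,g)=\sum_{a\notin A}\omega_a\xi_a^2+Q_{K'}(g).$$
We have $Q_K(f)\le\tilde O(1)\,q(\xi,g)$. On old edges this is property 2, and at the endpoints of inserted edges $f=g$.

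Conversely, given $f$, let $F$ be the extension from property 3. Take $\xi_a=\nabla_aF$, and let $g$ equal $F$ on cells and $f$ on new nodes. This pair maps to $f$ by property 1, and $q(\xi,g)\le n^{o(1)}Q_K(f)$.

The right side of (7) equals $\sup\langle d,f\rangle^2/q(\xi,g)$, so (7) follows from (1).

Recursively maintain a frame $(z')$ of $K'$. By (7), the functions $z_a$ for $a\notin A$, together with the functions $\Phi z'$, form a frame of $K$ with the same weights.

**Step 3 (the recursion).** By property 4, each port causes $\tilde O(1)$ insertions, removals and weight changes in $A$ during the epoch. Treat a weight change as a removal and an insertion. Handle removals as in Step 1, and insert new links from the root downwards. Then $K'$ starts as a single node and undergoes $\tilde O(M/n^\delta)$ operations of the permitted kinds.

When $M\le n^\delta$, we rebuild after every operation and do not recurse. The recursion therefore has constant depth. Consequently, all weights stay polynomially bounded, the quality stays $n^{o(1)}$, and each node lies in $\tilde O(1)$ supports. A query at a node composes the sparse rows of the successive maps $\Phi$.

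At depth $i$ there are $O(n^{(i+1)\delta})$ epochs in all, each on a graph with $\tilde O(M/n^{i\delta})$ edges. All runs of Lemma 1 together cost $Mn^{2\delta+o(1)}$.

**Step 4 (the sums).** Store $Y_a$ for every link, and attach the vectors $\Phi^\top Y$ to the nodes of $K'$. At a cell, this vector is the signed sum of $Y_a$ over the incident links in $A$. At the root we also add the sum of $Y$ over the old nodes.

A change to one $Y_v$ updates $\tilde O(1)$ of these vectors. A change to one value $z_a(x)$, or to the membership of one link in $A$, updates at most two. Changes of the last two kinds, and the addition of a node, are the only ways a column of $\Phi$ changes. We forward each update even when its numerical value is zero, and list every index that it reaches. We also list each new or reweighted index.

Apart from the $M$ external changes, the runs of Lemma 1 generate $\tilde O(Mn^\delta)$ such updates. Each propagates through the remaining depths at cost $\tilde O(p)$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

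All lengths are powers of two. The values of the frame functions are therefore dyadic rationals with $O(\log n)$ bits, and integer sketches are combined exactly. We can now prove the main result.

**Theorem 2.** *Fix $\delta>0$, and let $\varepsilon\in(0,1)$. W.h.p., after every update DYNAMIC-SPARSIFY holds an explicit $(1\pm\varepsilon)$ sparsifier of $G$ with $n^{1+o(1)}/\varepsilon^2$ edges. It uses $O(n^{1+\delta}/\varepsilon^2)$ space and processes $\tau$ updates in $O((n+\tau)n^\delta/\varepsilon^2)$ time.*

No assumption is made on the spectrum, degrees or connectivity of $G$. Since there are $\Theta(\log n)$ stages, we cannot afford a multiplicative loss at each one. The proof instead bounds the number of changes in every stage directly in terms of $G$.

*Proof.* Assume $\varepsilon\ge n^{-1/2}$, since otherwise we can store $G$. Put $L_i=L_G+\lambda_i\mathrm{Id}$ and $R_i(e)=b_e^\top L_i^{-1}b_e$. We show by induction on $i$ that w.h.p., after every update,
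$$-\varepsilon_iL_i\preceq L_{H^{(i)}}-L_G\preceq\varepsilon_iL_i,\tag{8}$$
and that $H^{(i)}$ undergoes $n^{1+o(1)}/\varepsilon_i^2$ changes per phase, including its construction. For $i=0$ this holds with $\varepsilon_0=1/2$, because $L_G\preceq n\,\mathrm{Id}$.

Condition on the earlier stages and on the random choices of the frame at stage $i$. The frame is then fixed at all times. The values $U_e$ and the sketch $\Pi$ of stage $i$ remain fresh.

**Step 1 (resistance estimates).** By (8), the Laplacian of $K^{(i)}$ without its ground row and column lies between $L_i/2$ and $3L_i$. At most $2\Gamma$ of the values $h_a(e)$ are nonzero. Definition 2 therefore gives
$$R_i(e)\le\tilde R(e):=6\Gamma^2\max_ah_a(e)^2\le12\Gamma^3R_i(e).\tag{9}$$
Taking $d=L_{K^{(i)}}z_a$ in Definition 2 shows $Q_{K^{(i)}}(z_a)\le\Gamma\omega_a$. Hence $\sum_{e\in G}h_a(e)^2\le2\Gamma$.

**Step 2 (decoding).** The vector sketched by $Y_a^j/\sqrt{\omega_a}$ is
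$$x(e)=h_a(e)\,\mathbf 1[e\in G,\ U_e\le2^{-j}].$$
The sum $\sum_e\min\{2^jx(e)^2,1\}$ has mean at most $2\Gamma$, so by (T4) it is $O(\Gamma\log n)$ w.h.p. Removing $O(\Gamma\log n)$ entries of $x$ thus leaves squared norm $O(2^{-j}\Gamma\log n)$.

With $s=O(\Gamma^3\kappa_i\log n)$, (T3) gives $\|\hat x-x\|_\infty\le\theta_j/3$ in every decoding. The reported pairs are then exactly the edges of $G$ with $U_e\le2^{-j}$ and $|h_a(e)|\ge\theta_j$. This set can gain an edge only when $a$ is touched, so no report is missed.

**Step 3 (spectral guarantee).** Let $p_e$ be the largest $2^{-j}\le1$ for which $\kappa_i\tilde R(e)\ge2^{-j}$ has held at some time in the current phase since $e$ was last inserted. As $R_i(e)\ge1/n$, this $j$ is one of our levels.

By Step 2, $H^{(i)}$ consists exactly of the edges with $U_e\le p_e$, each with weight $1/p_e$. The numbers $p_e$ do not depend on $U$, and $p_e\ge\min\{1,\kappa_iR_i(e)/2\}$ by (9).

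The matrix $X=L_i^{-1/2}(L_{H^{(i)}}-L_G)L_i^{-1/2}$ is thus a sum of centered terms, with norm and variance bounded by $2/\kappa_i$. For even $q=\Theta(\log n)$, the moment $\mathbb E\operatorname{tr}X^q$ is the same under $q$-wise and full independence, as in [12]. By (T4) it is at most $(\varepsilon_i/2)^q$. Markov's inequality and a union bound over time prove (8).

**Step 4 (number of changes).** The sum
$$\sum_{e\in G}R_i(e)=n-\lambda_i\operatorname{tr}L_i^{-1}$$
is at most $n$, and it does not increase when an edge is deleted. Each term is at most $1$. A deletion therefore raises the remaining terms by at most $1$ in total, and it lowers none. An insertion raises none.

For the edges present at the beginning of a phase, the maxima of $R_i(e)$ up to their deletion or the end of the phase thus sum to at most $2n$. By (9) and (T4), w.h.p. only $O(\Gamma^3\kappa_in)$ of these edges ever enter $H^{(i)}$ during the phase. At most $n$ further edges are inserted. Each edge changes weight $O(\log n)$ times. This closes the induction.

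**Step 5 (complexity and output).** In each phase, every $K^{(i)}$ has $M=n^{1+o(1)}$ edges and changes. The sketches have dimension $p=n^{o(1)}/\varepsilon^2$, and decoding a touched index costs $\tilde O(p)$. Theorem 1, applied with $\delta/2$, bounds the time and space of a phase by $O(n^{1+\delta}/\varepsilon^2)$.

Finally, every nonzero eigenvalue of $L_G$ is at least $n^{-2}\ge\lambda_I$, and $L_{H^{(I)}}$ vanishes on the kernel of $L_G$. So (8) for $i=I$ implies Definition 1. ∎

Any learning guarantee that relies only on Definition 1 now holds at every point of a fully dynamic stream. The frame also tells us when the HFS solution has to be recomputed.

**Corollary 1.** *Let the labels lie in $\{-1,1\}$, with both values present, and let $\gamma\in[n^{-c},n^c]$. While $G$ is connected, w.h.p. we can maintain an explicit $f$ with $\mathcal J_G(f)\le(1+\varepsilon)\min\mathcal J_G$ after every update. The cost is that of Theorem 2, plus $O(n^{1+\delta}/\varepsilon^2)$ time for each recomputation of $f$. Each recomputation after the first lowers $\mathcal J_G(f)$ by a factor $1-\varepsilon n^{-o(1)}$. In particular, any run of consecutive deletions, however long, causes only $n^{o(1)}/\varepsilon$ recomputations.*

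*Proof.* Maintain a sparsifier $H$ with accuracy $\varepsilon'=\varepsilon/(100\Gamma^2)$, so that $\mathcal J_H=(1\pm\varepsilon')\mathcal J_G$. Let $I_{\mathcal S}$ be the diagonal indicator of $\mathcal S$, and put $B=\gamma L_H+I_{\mathcal S}/l$ and $r=Bf-I_{\mathcal S}y/l$. Then
$$\mathcal J_H(f)-\min\mathcal J_H=r^\top B^{-1}r.$$

The matrix $B$ is the grounded Laplacian of the graph $\gamma H$ with the labeled nodes joined to a ground node by weight $1/l$. Apply Theorem 1 to this graph, with $Y=r$ and the value $-\mathbf 1^\top r$ at the ground. Restart it at each phase and each recomputation, and process the insertions of a batch before its deletions. A change of one edge of $H$ alters two entries of $r$. So we can maintain $\mathcal J_H(f)$ and an estimate of $r^\top B^{-1}r$ within a factor $\Gamma$.

If the estimate is at most $\varepsilon\mathcal J_H(f)/(4\Gamma)$, the gap is at most $\varepsilon\mathcal J_H(f)/4$, and $f$ meets the guarantee.

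Otherwise the gap exceeds $25\varepsilon'\mathcal J_H(f)$. We then minimize $\mathcal J_H$ to within a factor $1+\varepsilon'$ with a near-linear-time solver [22]. This multiplies $\mathcal J_G(f)$ by at most
$$\frac{(1+\varepsilon')^2(1-25\varepsilon')}{1-\varepsilon'}\le1-\varepsilon'.$$
Deletions never increase $\mathcal J_G(f)$, and this value stays in $[n^{-O(1)},2]$. The last claim follows. ∎

## 5 Conclusions and Future Work

We showed that a spectral sparsifier can be kept current under insertions and deletions with $O(n^{1+\delta}/\varepsilon^2)$ space and $O(n^\delta/\varepsilon^2)$ amortized time per update. This answers the question of [8] with the space and update time of the insertion-only method, up to a factor $n^\delta$ for arbitrarily small $\delta$.

The result is theoretical. The hidden factors are large, and we report no experiments. Our bounds are amortized and assume a stream that is independent of the algorithm. The main open question is whether $\tilde O(n)$ space and polylogarithmic update time can be achieved together. Moreover, Corollary 1 limits recomputation during deletions, but alternating insertions and deletions can force a new solve at every step. Answering individual HFS queries in $O(n^\delta)$ time on such streams also remains open.
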